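\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Relative Contrast Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If not every patient can be treated, the ratio of expected outcomes under two treatments is a natural priority score. \citet{LY} modeled this ratio by a monotone single index and proposed a cross-fitted one-step estimator of the index, with a ridge term to offset a singular information matrix. Their main theorem states that the estimator is asymptotically normal. We give a short, self-contained proof, which includes the analysis of the spline and kernel estimators. Dividing one coordinate of the estimating equation by the ridge parameter makes its limiting Jacobian invertible. Expanding the equation along the fitted link removes the need for a rate for the derivative of the link. The conclusion, bandwidths, ridge parameter and rate conditions are the original ones, once misprints are corrected. We drop two of the original smoothness assumptions and add four regularity conditions on matters that the original statement leaves unspecified.
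\end{abstract}

\section{Introduction}

An individualized treatment rule uses covariates $X$ to choose a treatment $T\in\{-1,1\}$. Most methods for learning such rules target the difference of the conditional mean outcomes $\mu_1(X)$ and $\mu_{-1}(X)$, or its sign \citep{Murphy,Zhao}. In particular, \citet{Song} fitted a single index model to the difference by monotone splines.

A ratio is often the better measure when baseline outcomes vary widely. \citet{Yad} studied a log-linear model for $\mu_1/\mu_{-1}$, and \citet{vdL} and \citet{Ge} developed nonparametric learners. \citet{LY} assumed that $\log(\mu_1/\mu_{-1})=\psi_0(X^\top\beta_0)$ for an unknown monotone link $\psi_0$ and a unit vector $\beta_0$. They minimized a doubly robust loss and then took one Newton step on the efficient score. Their main result, Theorem~6, gives the limiting distribution of the resulting estimator.

That theorem has two difficulties. First, the information matrix is singular, and the ridge added to it tends to zero, so the Newton step magnifies errors in the direction of $\beta_0$. Second, the score involves the derivative of an estimated link. The only earlier proof we know of is in the online supplement of \citet{LY}. We were unable to consult it, and our comparisons refer to their main text.

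In this article we avoid both difficulties. We divide the $\beta_0$-coordinate of the equation by the ridge parameter. The estimator does not change, but the Jacobian now has an invertible limit, and its consistency is all that we need. We also expand along the fitted link instead of the true one. The estimated Jacobian then cancels the linear term exactly, and the remaining link error is a function of $X^\top\beta_0$, to which the efficient weight is orthogonal. As a result, we need no rate for the Jacobian, no perturbation theory for pseudo-inverses, and no sup-norm convergence of the spline or kernel estimators. Apart from the classical limit theorems, the probabilistic tools are the inequalities of Markov and Bernstein. No result of \citet{LY} is used.

Several ingredients are borrowed. The conditional mean and variance calculation under sample splitting follows \citet{Schick} and \citet{Chern}. The first-step bound is the usual argument for an orthogonal loss \citep{FS}. Completing a singular information matrix by the constraint direction goes back to \citet{Silvey}. For monotone single index regression, \citet{BDJ} bounded the index error by the prediction error, as our Lemma~\ref{lem:id} does, and \citet{BGH} obtained limits of pseudo-inverse form. Our kernel bounds use the covering argument of distribution-free regression \citep{DW,GKKW} and the mean shift of \citet{FH}.

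\section{Modeling the relative contrast}

We observe $n$ independent copies of $(X,T,Y)$, with $X\in\mathbb R^p$ and $p\ge2$. For $t=\pm1$, let $\pi_t(X)=pr(T=t\mid X)$, and let $\mu_t(X)$ and $\sigma_t^2(X)$ be the mean and variance of $Y$ given $X$ and $T=t$. The usual causal assumptions identify $\mu_t$ with the conditional mean of a potential outcome, and have no other role here. Put $S=\mu_1+\mu_{-1}$. The model is
\begin{equation}\label{model}
\theta(X)\equiv\log\{\mu_1(X)/\mu_{-1}(X)\}=\psi_0(U),\qquad U=X^\top\beta_0,\qquad|\beta_0|=1.
\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm. The operator $P$ integrates over a new observation with all estimators held fixed, $\|\cdot\|$ is the $L_2(P)$ norm, and $E_n$ averages over the fold in use. We write $A\lesssim B$ if $A\le CB$ for a constant $C$. We write $A\preceq B$ if $A=O_p(n^\varepsilon)B$ for every $\varepsilon>0$, where the $O_p$ factor is uniform in any free variables.

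\section{Estimation}\label{sec:est}

\subsection{The efficient score}

The loss of \citet{LY} and its derivatives in $f$ are
\begin{gather*}
\ell(f)=\pi_T^{-1}\{Ye^{-Tf}+T(S-Y)f\},\\
\ell'(f)=\pi_T^{-1}T\{S-Y(1+e^{-Tf})\},\qquad \ell''(f)=\pi_T^{-1}Ye^{-Tf}.
\end{gather*}
Since $\mu_te^{-t\theta}=\mu_{-t}$, we have $E\{\ell'(\theta)\mid X\}=0$, $E\{\ell''(\theta)\mid X\}=S$, and
\begin{equation}\label{V}
V^{-1}\equiv E\{\ell'(\theta)^2\mid X\}=\sum_t\pi_t^{-1}(1+e^{-t\theta})^2\sigma_t^2.
\end{equation}
Put $W=VS^2$ and
\[
m_\beta(z)=\frac{E(WX\mid X^\top\beta=z)}{E(W\mid X^\top\beta=z)},\qquad
\alpha_\beta=VS\{X-m_\beta(X^\top\beta)\}.
\]
By construction,
\begin{equation}\label{orth}
E(S\alpha_\beta\mid X^\top\beta)=0,\qquad\beta^\top\alpha_\beta=0.
\end{equation}
Let $\alpha_*=\alpha_{\beta_0}$ and $H=\psi_0'(U)\alpha_*$. Then $-\ell'(\theta)H$ is the efficient score of \citet{LY}. The two matrices in their sandwich formula are
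\[
\Sigma_1=E\{\ell''(\theta)\psi_0'(U)HX^\top\},\qquad\Sigma_2=E\{\ell'(\theta)^2HH^\top\}.
\]
Conditioning on $X$ and using \eqref{orth} gives, with $v^{\otimes2}=vv^\top$,
\begin{equation}\label{Sigma}
\Sigma_1=\Sigma_2=E\big[W\psi_0'(U)^2\{X-m_{\beta_0}(U)\}^{\otimes2}\big],\qquad\Sigma_1\beta_0=0.
\end{equation}

\subsection{The first step: a monotone spline fit}

Split the sample into folds $\mathcal I^{(1)},\mathcal I^{(2)},\mathcal I^{(3)}$ whose sizes differ by at most one. On $\mathcal I^{(1)}$, obtain $\wh\pi_t$, $\wh\mu_t$ and $\wh S=\wh\mu_1+\wh\mu_{-1}$. Let $\wh\ell$ be the loss with these estimators inserted.

Fix a compact interval $\mathcal U$ containing $X^\top\beta$ for all unit vectors $\beta$. Let $N_j$ be the B-splines of order $M\ge4$ with $K$ equally spaced interior knots in $\mathcal U$. Let $\Psi_n$ consist of the splines $\psi=\sum_j\xi_jN_j$ with $-C\le\xi_1\le\dots\le\xi_{K+M}\le C$. These are non-decreasing and satisfy
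\begin{equation}\label{crude}
|\psi|\lesssim1,\qquad|\psi'|\lesssim K,\qquad|\psi''|\lesssim K^2.
\end{equation}
On $\mathcal I^{(2)}$, let $(\wh\psi,\wh\beta)$ minimize $E_n\wh\ell\{\psi(X^\top\beta)\}$ over $\psi\in\Psi_n$ and $|\beta|=1$. Put $\wh\theta=\wh\psi(X^\top\wh\beta)$.

\subsection{The second step: a ridge-regularized update}

On $\mathcal I^{(2)}$, let $\wh\sigma_t^2$ be the Gaussian kernel regression of $(Y-\wh\mu_t)^2$ on $X$ in arm $t$, with bandwidth $b=n^{-1/(2p+1)}$. Insert $\wh\pi_t,\wh\theta,\wh\sigma_t^2$ in \eqref{V} to obtain $\wh V$, and put $\wh W=\wh V\wh S^2$. On the same fold, let $\wh m$ be the ratio of the Gaussian kernel regressions of $\wh WX$ and of $\wh W$ on $X^\top\wh\beta$, with bandwidth $n^{-1/5}$. Put
\[
\wh\alpha=\wh V\wh S\{X-\wh m(X^\top\wh\beta)\},\qquad\wh H=\wh\psi'(X^\top\wh\beta)\wh\alpha.
\]
On $\mathcal I^{(3)}$, compute $\wh\Sigma_1=E_n\{\wh\ell''(\wh\theta)\wh\psi'(X^\top\wh\beta)\wh HX^\top\}$ and solve
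\begin{equation}\label{step}
E_n\{\wh\ell'(\wh\theta)\wh H\}+(\wh\Sigma_1+\lambda_nI)(\wt\beta^{(3)}-\wh\beta)=0.
\end{equation}
Rotate the folds cyclically, and let $\wt\beta$ be the average of the three solutions.

This is Algorithm~3 of \citet{LY}, read as follows. Equation \eqref{step} is their defining equation (6), with $\wh\Sigma_1$ oriented as a Jacobian; their closed form (7) has the wrong sign. The weight that they print once as $\wh V\wh S$ is $\wh V\wh S^2$. We bound $\max_j|\xi_j|$ where they bound $\sum_j|\xi_j|$, because a fixed bound on the sum would force $\int|\wh\psi|\to0$. Finally, we study the minimizer of their first-step criterion on fixed knots, and not the alternating iteration with moving knots by which they approximate it.

\section{Theoretical properties}

The following conditions come from \citet{LY}.
\begin{enumerate}[label=(C.\arabic*),leftmargin=.65in]
\item\label{C1} $\psi_0$ is non-decreasing with $k>3$ bounded derivatives on $\mathcal U$, and $\psi_0'$ is positive at some point of the support of $U$.
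\item\label{C2} $X$ is bounded, and $E(XX^\top\mid U)$ is almost surely positive definite.
\item\label{C3} $E(W\mid X^\top\beta=z)$ and $E(WX\mid X^\top\beta=z)$ are Lipschitz in $(\beta,z)$, for unit $\beta$ near $\beta_0$ and $z$ in the support of $X^\top\beta$.
\item\label{C4} $\|\wh\pi_t-\pi_t\|_\infty=O_p(n^{-a_1})$ and $\|\wh\mu_t-\mu_t\|_\infty=O_p(n^{-a_2})$, where $a_1,a_2>0$ and $a_1+a_2>1/2$.
\item\label{C5} $\pi_t$ and $\wh\pi_t$ are bounded away from $0$ and $1$.
\item\label{C6} $K\asymp n^\gamma$ with $0<\gamma<1/10$, and $n^{1/2}\hbar\{n^{-1/2+\nu/2+2\gamma}+n^{-(k-3/2)\gamma}\}\to0$, where $0<\nu\le1/2$ and
\[
\hbar=n^{-\min(a_1,a_2)/2}+n^{-1/4+\nu/4+\gamma}+n^{-(k/2-3/4)\gamma}+(n/\log n)^{-1/(p+4)}.
\]
\end{enumerate}
Conditions \ref{C3} and \ref{C6} are assumptions 1)--3) of their Theorem~6. The last exponent in $\hbar$ is printed there without its minus sign, which makes assumption 3) impossible to satisfy. We need neither their condition on $E\{\psi_0(U)\mid X^\top\beta\}$ nor their $k$ derivatives of $E(X\mid X^\top\beta)$.

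Their statement does not address the tails of $Y$, the existence of $V$, or the bias of the smoothers. We therefore add four conditions. Call a density $q$ \emph{$a$-smooth} if $\int\{q^{1/2}(z+s)-q^{1/2}(z)\}^2dz\lesssim|s|^{2a}$ for all $s$. Let $\bar\sigma_t^2(x)$ be the population version of the kernel regression of $(Y-\mu_t)^2$ on $X$ in arm $t$, with bandwidth $b$.
\begin{enumerate}[label=(R.\arabic*),leftmargin=.65in]
\item\label{R1} $Y$ has moments of all orders. The functions $\mu_t$, $\sigma_t^2$ and, with probability tending to one, $\wh\sigma_t^2$ take values in a fixed compact subinterval of $(0,\infty)$. Clipping $\wh\sigma_t^2$ to that interval is allowed.
\item\label{R2} $U$ has a bounded density. If $p\le5$, then $X^\top\beta$ has an $a$-smooth density with $a=(6-p)/(p+4)$, uniformly over unit $\beta$ near $\beta_0$.
\item\label{R3} $\|\bar\sigma_t^2-\sigma_t^2\|\preceq\hbar$.
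\item\label{R4} Some $\psi_n\in\Psi_n$ satisfies $\|\psi_n(U)-\psi_0(U)\|\lesssim K^{-k}$.
\end{enumerate}

No density is assumed to be bounded below. Bounded variation implies $1/2$-smoothness, which suffices in \ref{R2} for $p\ge3$. Finite Fisher information for location implies $1$-smoothness, which suffices for every $p$. Condition \ref{R3} asks for less than the textbook bias $b^2$. Some condition of this kind is needed for the convergence rate of $\wh\alpha$ to which \citet{LY} appeal, since no regression estimator has a guaranteed rate without one \citep[Chapter~3]{GKKW}. Sufficient conditions for \ref{R3} follow Lemma~\ref{lem:ker}.

Condition \ref{R4} is the approximation error that appears in their Theorem~5. It holds when $\psi_0'>0$ on $\mathcal U$, $M\ge k$ and $C$ is large. Indeed, the standard quasi-interpolant has error $O(K^{-k})$ \citep[Chapter~XII]{deBoor}, and its coefficients increase because they are within $O(K^{-2})$ of the values of $\psi_0$ at the knot averages. We list the condition because ordering the coefficients can slow the approximation when $\psi_0'$ has zeros \citep{dBD}.

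Our first theorem concerns the spline fit. Put $r=(K/n)^{1/2}+K^{-k}$.

\begin{theorem}\label{thm:first}
Under Model \eqref{model}, \ref{C1}--\ref{C6} and \ref{R1}--\ref{R4},
\[
|\wh\beta-\beta_0|+\|\wh\theta-\theta\|+\|\wh\psi(U)-\psi_0(U)\|\preceq r,\qquad\|\wh\psi'(U)-\psi_0'(U)\|=o_p(1).
\]
\end{theorem}

The second is the main theorem of \citet{LY}.

\begin{theorem}\label{thm:main}
Under the same conditions, if $\lambda_n=\hbar$, then
\[
n^{1/2}(\wt\beta-\beta_0)=-n^{-1/2}\sum_{i=1}^n\Sigma_1^+\{\ell'(\theta)H\}_i+o_p(1),
\]
where $\Sigma_1^+$ is the Moore--Penrose inverse. Hence $n^{1/2}(\wt\beta-\beta_0)\to N(0,\Sigma_1^+\Sigma_2\Sigma_1^+)$ in distribution. The covariance equals $\Sigma_1^+$ and has rank $p-1$.
\end{theorem}

Both theorems are proved in the supplemental materials below.

\section{Conclusion}

After one coordinate is rescaled, the ridge-regularized update is an ordinary one-step estimator. The rescaling also explains the size of the ridge. It must be small enough that $\lambda_n|\wh\beta-\beta_0|=o_p(n^{-1/2})$, and large enough that $\beta_0^\top\wh\alpha/\lambda_n$ can be treated as one more error in the estimated weight.

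We have not proved the theorem without \ref{R1}--\ref{R4}, and we do not know how far \ref{R2} and \ref{R3} can be weakened. For densities with jumps, our sufficient conditions for these two cover $3\le p\le10$. The proof remains valid if $\hbar$ is replaced by any larger sequence that satisfies \ref{C6}. Once $\hbar\ge n^{-1/10}+b$, Lipschitz variances and a bounded density for $U$ can replace \ref{R2} and \ref{R3} in every dimension.

\bigskip
\begin{center}{\large\bf Supplemental Materials}\end{center}

\subsection*{S.1\quad Preliminaries}

We work on the event, of probability tending to one, that $\wh\mu_t$ and $\wh\sigma_t^2$ lie between fixed positive constants. Then so do $V,W,\wh V$ and $\wh W$, while $\alpha_\beta$ and $\wh\alpha$ are bounded.

The expression in braces in \ref{C6} lies between constant multiples of $K^{3/2}r$ and $\hbar^2$. Thus $K^{3/2}r\lesssim\hbar^2$ and $n^{1/2}K^{3/2}\hbar r\to0$. Since $r\ge(K/n)^{1/2}$, it follows that $K^2\hbar\to0$. Therefore
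\begin{equation}\label{rates}
n^{1/2}K\hbar r+K\hbar+K^4r\lesssim K^{-1/2},\qquad Kr\lesssim\hbar^2,\qquad n^{-a_1}+n^{-a_2}+n^{-1/(p+4)}\lesssim\hbar.
\end{equation}
The spare factor $K^{-1/2}$ will absorb the factors $n^\varepsilon$ hidden in $\preceq$.

For a uniformly bounded function $g$ of $X$, the identity $\mu_te^{-t\theta}=\mu_{-t}$ gives
\[
E\{\wh\ell'(\theta+g)\mid X\}=\sum_tt\,\frac{\pi_t}{\wh\pi_t}\big\{\wh S-S+\mu_{-t}(1-e^{-tg})\big\}.
\]
Since $|\pi_t/\wh\pi_t-1|\preceq n^{-a_1}$, we obtain
\begin{equation}\label{mean}
\big|E\{\wh\ell'(\theta+g)\mid X\}-Sg\big|\preceq n^{-a_1-a_2}+\hbar|g|+g^2.
\end{equation}

One concentration bound serves for both the splines and the kernels.

\begin{lemma}\label{lem:net}
Let $F_\phi$ and $G_\phi$ be functions of an observation, indexed by a vector $\phi$ of $O(K)$ bounded coordinates. Suppose that $|F_\phi|\lesssim(1+Y^2)G_\phi$, that $0\le G_\phi\lesssim1$, and that $F_\phi/(1+Y^2)$ and $G_\phi$ are $n^{O(1)}$-Lipschitz in $\phi$. Then
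\[
|(E_n-P)F_\phi|\preceq(K/n)^{1/2}\|G_\phi\|+K/n.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and multiply $F_\phi$ by $1\{|Y|\le n^\varepsilon\}$. By \ref{R1}, this changes $PF_\phi$ by $O(1/n)$ and, with probability tending to one, changes no $E_nF_\phi$. The truncated functions are $O(n^{2\varepsilon}G_\phi)$. By Bernstein's inequality, the deviation of each is at most a constant times $n^{2\varepsilon}\{(x/n)^{1/2}\|G_\phi\|+x/n\}$, except with probability $2e^{-x}$. A net of $\exp\{O(K\log n)\}$ indices approximates the truncated functions and the $G_\phi$ uniformly within $1/n$. Take a union bound over the net, with $x$ a large multiple of $K\log n$.
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{thm:first}}

\begin{lemma}\label{lem:id}
The matrix $\Omega=\Sigma_1+\beta_0\beta_0^\top$ is invertible. Moreover, $|\beta-\beta_0|\lesssim\|\psi(X^\top\beta)-\theta\|$ uniformly over unit vectors $\beta$ and non-decreasing functions $\psi$.
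\end{lemma}

\begin{proof}
By \ref{C1}, $\psi_0'>0$ on an interval $J$ with $pr(U\in J)>0$. Suppose that $v^\top X=g(U)$ almost surely on $\{U\in J\}$. On that event $\{Uv-g(U)\beta_0\}^\top X=0$, so $Uv=g(U)\beta_0$ by \ref{C2}. As $U\ne0$ almost surely, $v$ is a multiple of $\beta_0$. By \eqref{Sigma}, the null space of $\Sigma_1$ is therefore spanned by $\beta_0$, and $\Omega$ is invertible.

If the inequality fails, there are $\psi_j$ and $\beta_j=\beta_0+\Delta_j$ with $\Delta_j\neq0$ and $\|\psi_j(X^\top\beta_j)-\theta\|=o(|\Delta_j|)$. Along a subsequence, $\beta_j\to\beta$, and $\psi_j(x^\top\beta_j)\to\theta(x)$ on a set $\mathcal X_0$ of probability one. On $\mathcal X_0$, $\theta(x)<\theta(x')$ implies $x^\top\beta\le x'^\top\beta$. Hence the sets $\{x^\top\beta:x\in\mathcal X_0,\ x^\top\beta_0=u\}$, $u\in J$, are ordered by $u$, and only countably many contain two points. Since $U$ has a density, $X^\top\beta$ is almost surely a non-decreasing function of $U$ on $\{U\in J\}$. By the first paragraph, $\beta=\beta_0$.

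By \ref{C3}, $H_j\equiv\psi_0'(X^\top\beta_j)\alpha_{\beta_j}=H+O(|\Delta_j|)$. By \eqref{orth},
\[
P[SH_j\{\psi_j(X^\top\beta_j)-\theta\}]=P[SH_j\{\psi_0(X^\top\beta_j)-\theta\}]=\Sigma_1\Delta_j+O(|\Delta_j|^2).
\]
The left side is $o(|\Delta_j|)$, and $\beta_0^\top\Delta_j=-|\Delta_j|^2/2$. Thus $\Omega\Delta_j=o(|\Delta_j|)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $f=\psi(X^\top\beta)$ with $\psi\in\Psi_n$. On bounded arguments, $E(\wh\ell''\mid X)$ lies between positive constants. By \eqref{mean}, $|E\{\wh\ell'(\theta)\mid X\}|\preceq r$. Apply Taylor's formula to the population loss, and apply Lemma~\ref{lem:net}, given $\mathcal I^{(1)}$, with $\phi=(\xi,\beta)$ and $G_\phi=|f-\theta|$. This yields
\[
\big|E_n\{\wh\ell(f)-\wh\ell(\theta)\}-Q_f\big|\preceq r\|f-\theta\|+r^2,\qquad\text{where }Q_f\asymp\|f-\theta\|^2.
\]
The empirical loss of $\wh\theta$ is at most that of $\psi_n(U)$ in \ref{R4}. Hence $\|\wh\theta-\theta\|^2\preceq r\|\wh\theta-\theta\|+r^2$, that is, $\|\wh\theta-\theta\|\preceq r$. By Lemma~\ref{lem:id}, $\Delta\equiv\wh\beta-\beta_0$ satisfies $|\Delta|\preceq r$.

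Put $\delta=\wh\psi-\psi_0$. From \eqref{crude} we get the rough bound $\|\delta(U)\|\preceq Kr$. For $s>0$, \eqref{crude} and integration by parts give
\[
\delta'^2\lesssim\frac{\delta'^2}{1+\delta^2/s^2}+\frac{K^2\delta^2}{s^2},\qquad
\int_{\mathcal U}\frac{\delta'^2}{1+\delta^2/s^2}\,du=s\int_{\mathcal U}\delta'\,d\arctan(\delta/s)\lesssim sK^2.
\]
Take $s=(Kr)^{2/3}$. Since $U$ has a bounded density, $\|\delta'(U)\|^2\preceq(K^4r)^{2/3}$, and so $\|\delta'(U)\|=o_p(1)$ by \eqref{rates}. In particular, $\|\wh\psi'(U)\|=O_p(1)$. Taylor's formula now gives
\[
\|\delta(U)\|\lesssim\|\wh\theta-\theta\|+\|\wh\psi'(U)\|\,|\Delta|+K^2|\Delta|^2\preceq r.\qedhere
\]
\end{proof}

\subsection*{S.3\quad The kernel regressions}

Let $(Z,h)$ be either $(X,b)$ or $(X^\top\wh\beta,n^{-1/5})$, and let $d$ be the dimension of $Z$. For $z$ in the support of $Z$, put
\[
\kappa_z=e^{-|Z-z|^2/(2h^2)},\qquad A_zF=\frac{P(\kappa_zF)}{P\kappa_z},\qquad\tau_z=\min\Big\{1,\Big(\frac K{nP\kappa_z}\Big)^{1/2}\Big\}.
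\]
Norms of functions of $z$ are taken under the law of $Z$.

\begin{lemma}\label{lem:ker}
Let $w\ge0$ be a fixed bounded function of $(X,T)$ with $E(w\mid X)\gtrsim1$.
\begin{enumerate}[label=(\alph*)]
\item $\|\tau_z\|^2\lesssim K/(nh^d)$. If $0\le F\lesssim1$, then $\|A_zF\|\lesssim\|F\|$ and $A_z(|Z-z|F)\preceq hA_zF+\tau_z$.
\item If $Z$ has an $a$-smooth density $q$ under the measure $w\,dP$, then
$\|A_z\{w(Z-z)\}\|\preceq h^{1+a}+\|\tau_z\|$.
\item Let $\wh w\gtrsim w$, $|\wh w-w|\preceq\eta\lesssim1$ and $|F|\lesssim1+Y^2$. Suppose that $\eta$ and $F$ depend on the data only through $(\wh\psi,\wh\beta)$, in the Lipschitz manner of Lemma~\ref{lem:net}. Then, uniformly in $z$ and bounded $c$,
\[
\Big|\frac{E_n(\kappa_z\wh wF)}{E_n(\kappa_z\wh w)}-c\Big|\preceq\tau_z+|A_z\{w(F-c)\}|+A_z(\eta|F-c|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cover the support by $O(h^{-d})$ grid cubes $B$ of side $h$. For $z\in B$ we have $P\kappa_z\gtrsim P(Z\in B)$. Hence, for $\varphi\ge0$, the mean of $\varphi(z)/P\kappa_z$ under the law of $Z$ is $\lesssim\sum_B\sup_B\varphi$. The choice $\varphi=1$ gives the first bound. For $\varphi(z)=e^{-|z'-z|^2/(2h^2)}$ the sum is bounded uniformly in $z'$. With $(A_zF)^2\le A_z(F^2)$ and Fubini's theorem, this gives the second bound. The third is trivial if $\tau_z=1$. Otherwise $P\kappa_z>1/n$, while $\kappa_z\le n^{-2}$ on $\{|Z-z|>2h(\log n)^{1/2}\}$. That region contributes $O(1/n)\lesssim\tau_z$.

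(b) Let $\zeta$ be standard normal in $\mathbb R^d$. Put $Q=q^{1/2}(z)$, $Q_\zeta=q^{1/2}(z+h\zeta)$ and $\omega^2=E\{(1+|\zeta|^2)(Q_\zeta-Q)^2\}$. Then $\int\omega^2dz\lesssim h^{2a}$ and, since $E\zeta=0$,
\[
|A_z\{w(Z-z)\}|\lesssim h\,|E\{\zeta(Q_\zeta-Q)(Q_\zeta+Q)\}|\big/EQ_\zeta^2.
\]
If $\omega<Q/2$, then $Q/2\le(EQ_\zeta^2)^{1/2}\le3Q/2$, and the Cauchy--Schwarz inequality bounds the right side by $10h\omega/Q$. If $\omega\ge Q/2$, then (a) shows that the left side is $\preceq h\omega/Q+\tau_z$. Square and integrate against the density of $Z$, which is $\lesssim Q^2$.

(c) Call the left side $L$. Since $\max_iY_i^2\preceq1$, we have $L\preceq1$, so we may assume $\tau_z<1$. Now
\[
L\,E_n(\kappa_zw)\lesssim|E_n\{\kappa_z\wh w(F-c)\}|\preceq|E_n\{\kappa_zw(F-c)\}|+E_n(\kappa_z\eta|F-c|).
\]
Apply Lemma~\ref{lem:net} with $\phi=(\xi,\beta,z,c)$ and $G_\phi=\kappa_z$, noting that $\|\kappa_z\|^2\le P\kappa_z$. It replaces $E_n$ by $P$ in the three averages not involving $\wh w$, with errors $\preceq\tau_zP\kappa_z$. Divide by $P(\kappa_zw)\asymp P\kappa_z$.
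\end{proof}

Parts (a) and (b), with $Z=X$ and $w=1\{T=t\}$, also give sufficient conditions for \ref{R3}. Here $\|\tau_z\|^2\lesssim Kn^{-1/2}\lesssim\hbar^2$. If $\sigma_t^2$ is Lipschitz, the norm in \ref{R3} is $\preceq b+\hbar$, which suffices for $p\le3$. If $\sigma_t^2$ has a Lipschitz gradient and $X$ has an $a$-smooth density in each arm, $a\le1$, Taylor's formula gives the bound $b^{1+a}+\hbar$. This suffices for $p\le10$ when $a=1/2$, and for all $p$ when $a=1$.

\begin{lemma}\label{lem:alpha}
$\|\wh\alpha-\alpha_*\|\preceq\hbar$ and $\|\beta_0^\top\wh\alpha\|\preceq\hbar^2$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:ker}(c) three times. First take $Z=X$, $\wh w=w=1\{T=t\}$, $F=(Y-\mu_t)^2$ and $c=\bar\sigma_t^2(z)$. Only the term $\tau_z$ remains. Replacing $\mu_t$ by $\wh\mu_t$ changes each sampled value of $F$ by an amount $\preceq\hbar$, and clipping cannot increase $|\wh\sigma_t^2-\sigma_t^2|$. Hence, uniformly in $X$,
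\[
|\wh V\wh S-VS|+|\wh W-W|\preceq\eta\equiv\hbar+\tau_X+\sum_t|\bar\sigma_t^2-\sigma_t^2|+|\wh\theta-\theta|.
\]
We have $\|\tau_X\|\lesssim\hbar$, so $\|\eta\|\preceq\hbar$ by \ref{R3} and Theorem~\ref{thm:first}.

Keep this $\eta$, and now take $Z=X^\top\wh\beta$, $w=W$ and $\wh w=\wh W$. Since $p\ge2$ and $\gamma<1/10$, we have $h\le\hbar$ and $\|\tau_z\|\lesssim n^{-7/20}\le\hbar^2$. For $F=X$ and $c=m_{\wh\beta}(z)$, conditioning on $Z$ and using \ref{C3} gives $|A_z\{W(X-c)\}|\lesssim A_z|Z-z|$. By parts (c) and (a),
\[
\|\wh m(z)-m_{\wh\beta}(z)\|\preceq\|\tau_z\|+h+\|\eta\|\preceq\hbar.
\]
As $|\alpha_{\wh\beta}-\alpha_*|\lesssim|\Delta|\preceq r$, the first claim follows.

Finally take $F=Z$ and $c=z$. The kernel average of $F$ is $\wh\beta^\top\wh m(z)$, so
\[
\|\wh\beta^\top\wh\alpha\|\lesssim\|\wh\beta^\top\wh m(z)-z\|\preceq\|\tau_z\|+\|A_z\{W(Z-z)\}\|+h\|\eta\|.
\]
The first and last terms are $\preceq\hbar^2$. If $p\ge6$, so is the middle term, by (a) and $h\le n^{-2/(p+4)}$. If $p\le5$, the density of $Z$ under $W\,dP$ is its density under $P$ times $E(W\mid Z=z)$. This factor is Lipschitz and lies between positive constants, so the product is $a$-smooth with $a$ as in \ref{R2}. Part (b) applies, and $h^{1+a}=n^{-2/(p+4)}\le\hbar^2$. In both cases $\|\wh\beta^\top\wh\alpha\|\preceq\hbar^2$. Replacing $\wh\beta$ by $\beta_0$ costs $O(|\Delta|)\preceq\hbar^2$.
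\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{thm:main}}

Condition on the first two folds, and let $E_n$ average over the third. Recall that $\Delta=\wh\beta-\beta_0$ and $\delta=\wh\psi-\psi_0$. Put
\[
D=I-\beta_0\beta_0^\top+\hbar^{-1}\beta_0\beta_0^\top,\qquad
R=\wh\ell'(\wh\theta)-\wh\ell''(\wh\theta)\wh\psi'(X^\top\wh\beta)X^\top\Delta.
\]
Multiplying \eqref{step} by $D$ gives the exact identity
\begin{equation}\label{key}
(D\wh\Sigma_1+\hbar D)(\wt\beta^{(3)}-\beta_0)=\hbar D\Delta-E_n(RD\wh H).
\end{equation}
Since $\beta_0^\top\Delta=-|\Delta|^2/2$, we have $|\hbar D\Delta|\preceq\hbar r$, which is $o_p(n^{-1/2})$ by \eqref{rates}.

\medskip\noindent\emph{The rescaled weight.}
Lemma~\ref{lem:alpha} and $\beta_0^\top\alpha_*=0$ give $\|D\wh\alpha-\alpha_*\|\preceq\hbar$. Put $H^\circ=\wh\psi'(U)\alpha_*$. By \eqref{crude} and Theorem~\ref{thm:first},
\begin{equation}\label{weight}
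\|D\wh H-H^\circ\|\preceq K\hbar+K^2r\lesssim K\hbar,\qquad\|H^\circ-H\|=o_p(1).
\end{equation}
In particular, $\|D\wh H-H\|=o_p(1)$.

\medskip\noindent\emph{The Jacobian.}
The matrix $D\wh\Sigma_1$ averages the product of $\wh\ell''(\wh\theta)\wh\psi'(X^\top\wh\beta)$ and $D\wh HX^\top$. By Theorem~\ref{thm:first}, \eqref{weight} and the boundedness of $E(Y^2\mid X)$, these factors converge in $L_2(P)$, in probability, to $\ell''(\theta)\psi_0'(U)$ and $HX^\top$. The product thus converges in $L_1(P)$. Markov's inequality and the law of large numbers give
\begin{equation}\label{jac}
D\wh\Sigma_1+\hbar D=\Sigma_1+\beta_0\beta_0^\top+o_p(1)=\Omega+o_p(1).
\end{equation}

\medskip\noindent\emph{The mean of the score.}
The variable $R$ is the value at $U$ of the tangent line to $u\mapsto\wh\ell'\{\wh\psi(u)\}$ at $X^\top\wh\beta$. By \eqref{crude},
\begin{equation}\label{R}
R=\wh\ell'\{\theta+\delta(U)\}+O\{(1+|Y|)K^2|\Delta|^2\}.
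\end{equation}
Hence, by \eqref{mean},
\[
|E(R\mid X)-S\delta(U)|\preceq n^{-a_1-a_2}+\hbar|\delta(U)|+\delta(U)^2+K^2r^2.
\]
Since $\delta$ is bounded, this implies $\|E(R\mid X)\|\preceq r$. Moreover, $P\{S\delta(U)H^\circ\}=0$ by \eqref{orth}. Using $\|H^\circ\|=O_p(1)$ and $|H^\circ|\lesssim K$, we get
\begin{align*}
|P(RD\wh H)|&\le\|D\wh H-H^\circ\|\,\|E(R\mid X)\|+P\big\{|H^\circ|\,|E(R\mid X)-S\delta(U)|\big\}\\
&\preceq K\hbar r+n^{-a_1-a_2}+K^2r^2.
\end{align*}
By \eqref{rates} and \ref{C4}, $P(RD\wh H)=o_p(n^{-1/2})$.

\medskip\noindent\emph{The variance of the score.}
By \eqref{R}, $\|R-\ell'(\theta)\|=o_p(1)$, and $E(R^2\mid X)=O_p(1)$ uniformly in $X$. As $H$ is bounded, \eqref{weight} gives $\|RD\wh H-\ell'(\theta)H\|=o_p(1)$. Chebyshev's inequality and the bound on the mean now yield
\begin{equation}\label{score}
E_n(RD\wh H)=E_n\{\ell'(\theta)H\}+o_p(n^{-1/2}).
\end{equation}

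\medskip
Insert \eqref{jac} and \eqref{score} in \eqref{key}. By Lemma~\ref{lem:id}, $\Sigma_1$ has rank $p-1$ and $\Omega^{-1}=\Sigma_1^++\beta_0\beta_0^\top$. Thus \eqref{step} has a unique solution with probability tending to one. Since $\beta_0^\top H=0$,
\[
\wt\beta^{(3)}-\beta_0=-\Sigma_1^+E_n\{\ell'(\theta)H\}+o_p(n^{-1/2}).
\]
Each observation lies in the evaluation fold of exactly one rotation, so averaging gives the stated expansion. The central limit theorem and \eqref{Sigma} complete the proof.\qed

\end{document}
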